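\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Globally Stabilizing Polynomial Critics for Linear and Feedforward Systems with Actuator Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Adaptive dynamic programming with actuator constraints commonly passes the gradient of a polynomial critic through a hyperbolic tangent. The Weierstrass theorem justifies this structure only on a compact set, and quadratic critics cannot globally stabilize even a triple integrator. This paper studies polynomial critics on the entire state space, for undiscounted regulation with quadratic state cost and the usual nonquadratic input cost. Every linear plant that is globally stabilizable by bounded inputs is shown to admit a polynomial critic that satisfies the Hamilton-Jacobi-Bellman inequality everywhere, so that its policy is globally stabilizing. Its degree is bounded in terms of the largest Jordan block on the imaginary axis alone. Such critics also exist for a class of nonlinear feedforward plants with polynomially bounded nonlinearities. For linear plants, as the degree grows, they approximate the optimal value function on any compact set with arbitrarily small relative error. Near-optimality from all initial states at once is achieved by polynomial critics when the linear plant is stabilizable and Lyapunov stable. It is impossible for the double integrator, where every polynomial critic incurs at least $29$ times the optimal cost from some initial state.
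\end{abstract}

\section{Introduction}
Adaptive dynamic programming (ADP) replaces the solution of the Hamilton-Jacobi-Bellman (HJB) equation by a critic $W^T\vartheta(x)$, whose regressor $\vartheta$ usually consists of monomials. Actuator constraints are handled by a nonquadratic input cost, for which the policy is a hyperbolic tangent of the critic gradient \cite{lya,abu,modares}. The existence of good weights is inferred from the Weierstrass theorem on a compact set, in which an initial stabilizing controller keeps the state.

To dispense with that controller, a stabilizing term was added to the update law in \cite{dierks,liu}. Mishra and Ghosh \cite{mishra} carried this term over to critic-only integral reinforcement learning. These schemes presuppose a radially unbounded Lyapunov function for the saturated plant, while their ideal weights still come from approximation on a compact set. Global ADP \cite{jiang} does work on all of $\mathbb R^n$, but it treats unconstrained inputs and assumes that a polynomial solution of a global Lyapunov inequality is given. A question that precedes the choice of any update law therefore remains: \emph{do there exist weights whose saturated policy is globally stabilizing, and can that policy also be nearly optimal?}

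The answer is not obvious. A quadratic critic, such as the one simulated in \cite{mishra}, yields a saturated linear feedback. This suffices for Lyapunov stable plants \cite{lcs} and for certain plants with Jordan blocks of size two \cite{tyan,chitour}, but fails for three or more integrators in series \cite{fuller,sy}. The general designs use nested saturations \cite{teel,ssy} or forwarding \cite{mp,jsk}, and do not provide polynomial Lyapunov functions under input bounds. The exact optimal feedback is globally stabilizing for suitable convex costs \cite{goebel}, but its value function is not a polynomial in general. Polynomial Lyapunov functions exist on bounded regions for smooth exponentially stable systems \cite{peet}, whereas global ones can fail to exist even for planar polynomial vector fields \cite{akp,zhao}.

The contributions of this paper, all for the undiscounted cost (\ref{cost}), are the following.
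\begin{itemize}
\item A polynomial solution of the global HJB inequality is constructed, with an explicit degree bound, for the nonlinear feedforward plants of Assumption \ref{ff} (Theorem \ref{exist}).
\item A linear plant has such a critic if and only if it can be globally stabilized by bounded inputs at all. In that case these critics approximate the optimal value function on every compact set (Theorem \ref{main}).
\item For stabilizable, Lyapunov stable linear plants, a single polynomial critic is $(1+\varepsilon)$-optimal from every initial state (Theorem \ref{uniform}). For the double integrator, no polynomial critic beats the factor $29$ (Theorem \ref{gap}).
\end{itemize}
These results concern the existence of weights. Convergence of a particular update law is not claimed.

Section \ref{prelim} formulates the problem. Section \ref{global} constructs the critics and proves the approximation theorem. Section \ref{res} treats near-optimality on the entire state space, and Section \ref{concl} concludes.

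\section{Constrained optimal control problem and value function approximation}\label{prelim}
\subsection{Preliminaries}
Consider the plant
\begin{equation}
\dot x=f(x)+g(x)u,\quad x\in\mathbb R^n,\ u\in[-1,1]^m,
\end{equation}
where the actuator limit has been scaled to one. For $Q\succ0$ and $R=\mathrm{diag}(R_i)\succ0$, the cost is
\begin{equation}\label{cost}
\int_0^\infty \ell(x,u)\,dt,\qquad \ell(x,u)=x^TQx+U(u),
\end{equation}
with $U(u)=2\sum_iR_i\int_0^{u_i}\tanh^{-1}\nu\,d\nu$. Its infimum from $x$ is $V^*(x)$. Throughout, $c$ and $C$ are positive constants that may change from line to line. On the closed box, $u^TRu\le U(u)\le C|u|^2$, and the maximum of $U$ is denoted by $\bar U$.

The Hamiltonian is
\[
H(x,p)=\min_{u\in[-1,1]^m}\{\ell(x,u)+p^T(f(x)+g(x)u)\}.
\]
Using the minimizer for $p$ as a competitor for $tp$ gives
\begin{equation}\label{scale}
H(x,tp)\le tH(x,p)-(t-1)x^TQx,\quad t\ge1.
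\end{equation}

\begin{assumption}\label{ff}
\textnormal{The state splits as $x=(x_0,\dots,x_k)$, where $x_0$ may be absent. With $x_{<i}=(x_0,\dots,x_{i-1})$ and $1\le i\le k$,
\begin{align*}
\dot x_0&=A_0x_0+B_0u,\\
\dot x_i&=S_ix_i+C_ix_{<i}+B_iu+\phi_i(x_{<i})+\psi_i(x_{<i})u.
\end{align*}
Here $A_0$ is Hurwitz, each $S_i$ is skew-symmetric, and the linearization at the origin is stabilizable. The maps $\phi_i,\psi_i$ are locally Lipschitz and, for some integer $s\ge0$,
\[
|\phi_i(\xi)|\le C|\xi|\,\omega(\xi),\qquad |\psi_i(\xi)|\le C\omega(\xi),
\]
where $\omega(\xi)=|\xi|(1+|\xi|)^s$.}
\end{assumption}
The growth bounds hold for all polynomial $\phi_i$ without constant or linear terms and all polynomial $\psi_i$ with $\psi_i(0)=0$.

\begin{assumption}\label{lin}
\textnormal{The plant is $\dot x=Ax+Bu$, the pair $(A,B)$ is stabilizable, and $A$ has no eigenvalue with positive real part.}
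\end{assumption}
A linear plant is globally stabilizable by bounded feedback exactly when Assumption \ref{lin} holds \cite{ssy}. Its \emph{index} $k$ is the size of the largest Jordan block on the imaginary axis, with $k=0$ if $A$ is Hurwitz.

Such a plant satisfies Assumption \ref{ff} with this $k$ and $s=0$, after a linear change of coordinates. Indeed, let $A_N$ be the nilpotent part of $A$ on the center subspace. On $\mathrm{im}\,A_N^{i-1}/\mathrm{im}\,A_N^i$, the map induced by $A$ is semisimple with imaginary spectrum, hence skew-symmetric in a suitable basis.

\subsection{Approximation of value function}
A \emph{polynomial critic} is a polynomial $V=W^T\vartheta$. Its policy is the minimizer in $H[V](x):=H(x,\nabla V(x))$, namely
\begin{equation}\label{policy}
u_V(x)=-\tanh\big(\tfrac12R^{-1}g(x)^T\nabla V(x)\big).
\end{equation}
The cost of this policy is $J_V(x)$. The critic is called \emph{certified} if it is radially unbounded, $V(0)=0$, and
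\begin{equation}\label{hji}
H[V](x)\le0\quad\text{for all }x\in\mathbb R^n.
\end{equation}

\begin{lemma}\label{verify}
If $V$ is certified, then $u_V$ renders the origin globally asymptotically stable (GAS), and $V^*\le J_V\le V$.
\end{lemma}
\begin{proof}
In closed loop, $\dot V\le-\ell$. Trajectories are therefore bounded, and they tend to zero by LaSalle's theorem. Integration gives $V\ge J_V$. Hence $V$ is positive definite and is a strict Lyapunov function.
\end{proof}

Let $P_0\succ0$ solve $A^TP_0+P_0A-P_0BR^{-1}B^TP_0+Q=0$.

\begin{lemma}\label{vstar}
Under Assumption \ref{lin}, $V^*$ is finite and convex, $V^*\ge x^TP_0x$, and $H(x,p)\le0$ for all $p\in\partial V^*(x)$. For each $\varepsilon>0$ there is an ellipsoid $E_0=\{x^TP_0x\le\eta_0\}$ on which $V^*\le(1+\varepsilon)x^TP_0x$ and
\begin{equation}\label{local}
H(x,2tP_0x)\le-c|x|^2\quad\text{for all }t\ge1+\varepsilon.
\end{equation}
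\end{lemma}
\begin{proof}
The Riccati equation gives $H(x,2P_0x)=O(|x|^4)$, so (\ref{scale}) implies (\ref{local}) for small $\eta_0$. The policy of $(1+\varepsilon)x^TP_0x$ then leaves $E_0$ invariant and gives the upper bound. Every state can be steered into $E_0$, so $V^*$ is finite. Convexity follows from that of $\ell$, and the lower bound from $U(u)\ge u^TRu$.

Let $p\in\partial V^*(x)$. Along a control that is within $t^2$ of optimal,
\[
t^2\ge\int_0^t\ell\,d\tau+V^*(x(t))-V^*(x)\ge\int_0^tH(x(\tau),p)\,d\tau.
\]
Divide by $t$ and let $t\to0$.
\end{proof}

Besides standard subdifferential calculus, the following fact is used \cite[Thm.~24.5]{rock}.

\emph{Fact (G).} Let finite convex functions $F_j$ converge pointwise on $\mathbb R^n$ to a finite $F$. If $x_j\to x$ and $p_j\in\partial F_j(x_j)$, then $(p_j)$ is bounded and its cluster points lie in $\partial F(x)$. In particular, if $F$ is differentiable, the subgradients converge to $\nabla F$ uniformly on compact sets.

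\section{Globally certified polynomial critics}\label{global}
\subsection{Recursive construction of the critic}\label{constr}
The layers in Assumption \ref{ff} are added one at a time. For the subsystem with state $\xi=x_{<i}$, suppose that a smooth bounded feedback $\kappa$ and a polynomial $V$, both vanishing at zero, satisfy
\begin{equation}\label{ind}
V\ge|\xi|^2,\quad |\nabla V|\le C(1+V),\quad \dot V|_{u=\kappa}\le-|\xi|^2.
\end{equation}
For $\xi=x_0$, take $\kappa=0$ and a quadratic $V$.

Let $(\hat A,\hat B)$ be the linearization of this subsystem, and let $-K$ be the Jacobian of $\kappa$ at zero. The quadratic part of (\ref{ind}) shows that $\hat A-\hat BK$ is Hurwitz. Thus the Sylvester equation
\[
S_iZ-Z(\hat A-\hat BK)=C_i-B_iK
\]
has a solution $Z$. Put $y=x_i+Z\xi$, $D=B_i+Z\hat B$ and $u=\kappa(\xi)+v$. Since $|\kappa|\le C|\xi|$ and $|\kappa+K\xi|\le C|\xi|^2$ globally,
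\begin{equation}\label{y}
\dot y=S_iy+Dv+h,\qquad |h|\le C(\omega^2+|v|^2),
\end{equation}
where $\omega=\omega(\xi)$. The pair $(S_i,D)$ inherits stabilizability and is therefore controllable. Consequently $S_i-DD^T$ is Hurwitz, and some $\Pi\succ0$ satisfies
\[
(S_i-DD^T)^T\Pi+\Pi(S_i-DD^T)=-2I.
\]

Define
\[
a=2^s(1+V)^{s+1},\quad r=1+|y|^2,\quad w=ar+c_1a^3.
\]
Fix any $t_0>0$ and a smooth $\zeta(t)\ge t$ that is constant on $[0,t_0]$ and equals $t$ for large $t$. The new feedback and polynomial are
\begin{align}
\kappa_+&=\kappa-\theta D^Ty,\qquad \theta=\delta/\zeta(w),\label{kplus}\\
V_+&=c_3\big[c_2(w^2-w(0)^2)+y^T\Pi y\big].\label{vplus}
\end{align}
The change of variables is that of classical forwarding \cite{teel,mp,jsk}. The terms play the following roles.
\begin{itemize}
\item The product $ar$ is the exponential of a sum of logarithmic Lyapunov terms, of the kind used in forwarding \cite{mp}. It lets the decay of $a$ absorb $h$ when $|y|$ is large compared with $a$.
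\item The cube $a^3$ absorbs $h$ in the remaining region, so that no nonpolynomial rescaling or cross term is needed.
\item The term $y^T\Pi y$ makes the decrease strict, as in \cite{lcs}. Squaring $w$ compensates for the small gain $\theta$.
\end{itemize}

\subsection{Stability proof}
\begin{lemma}\label{forward}
Under Assumption \ref{ff}, for every $\beta>0$ there are a smooth $\kappa$ with $|\kappa|\le\beta$ and a polynomial $V$ of degree at most $2(6s+6)^k$ that vanish at zero and satisfy (\ref{ind}) for the whole plant. At each step $t_0$ is arbitrary, and any sufficiently small $\delta>0$ may be used.
\end{lemma}
\begin{proof}
It suffices to show that (\ref{kplus})--(\ref{vplus}) preserve (\ref{ind}). Because $\nabla V(0)=0$, one has $|\nabla a|\le C\min(1,|\xi|)\,a$. The input matrix of the $\xi$-subsystem is bounded by $C(1+\omega)$. With $v=-\theta D^Ty$, (\ref{ind}) and (\ref{y}) give
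\begin{align*}
\dot a&\le-\omega^2+C\omega a|v|\le-\tfrac12\omega^2+Ca^2|v|^2,\\
\dot r&\le-2\theta|D^Ty|^2+C|y|(\omega^2+|v|^2).
\end{align*}
Since $\dot w=(r+3c_1a^2)\dot a+a\dot r$,
\begin{align*}
\dot w\le{}&-\big[\tfrac12(r+3c_1a^2)-Ca|y|\big]\omega^2\\
&-a\theta\,(2-Cw\theta)\,|D^Ty|^2 .
\end{align*}
Now $Ca|y|\le r/4+C^2a^2$, so the bracket is at least $r/4$ for large $c_1$. This choice does not depend on $t_0$ or $\delta$. Also $w\theta\le\delta$. Hence, for small $\delta\le1$,
\[
\dot w\le-\tfrac14r\omega^2-\theta|D^Ty|^2.
\]
As $w\ge1$ and $w\theta\ge c$, it follows that
\begin{equation}\label{w2}
\tfrac{d}{dt}w^2\le-c\,(r\omega^2+|D^Ty|^2).
\end{equation}
Next, write $\dot y=(S_i-DD^T)y+(1-\theta)DD^Ty+h$. Using $\theta\le1$ and $|y|\theta^2\le1$,
\begin{equation}\label{piy}
\tfrac{d}{dt}\,y^T\Pi y\le-|y|^2+C\,(r\omega^2+|D^Ty|^2).
\end{equation}

For large $c_2$, (\ref{w2}) and (\ref{piy}) give $\dot V_+\le-c_3(|\xi|^2+|y|^2)$. Moreover $w^2-w(0)^2\ge a-a(0)\ge|\xi|^2$. The first and third conditions of (\ref{ind}) thus hold in the coordinates $(\xi,x_i)$ for large $c_3$. The second follows from $|\nabla w|\le Cw$.

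Each step multiplies the degree bound by $6(s+1)$. It adds at most $\delta|D|$ to $\sup|\kappa|$, and this can be made smaller than $\beta/k$.
\end{proof}

\begin{theorem}\label{exist}
Every plant satisfying Assumption \ref{ff} has a certified critic of degree at most $2(6s+6)^k$. For each $k\ge1$, some such plant with $s=0$ has none of degree below $2^k$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{forward} with $\beta=1$. As $\kappa$ competes in the minimum defining $H$,
\[
H[\Lambda V]\le\ell(x,\kappa(x))-\Lambda|x|^2\le(C-\Lambda)|x|^2.
\]
Hence $\Lambda V$ is certified for large $\Lambda$.

For the lower bound, take $\dot x_1=u_1$ and $\dot x_i=x_{i-1}^2+u_i$, started at $(\rho,0,\dots,0)$. By induction on $i$, as $\rho\to\infty$ the function $x_i(t)/\rho^{2^{i-1}}$ tends to a nonzero monomial in $t$, uniformly over $t\in[0,1]$ and all controls. So $V^*\ge c\rho^{2^k}$ at these states, and Lemma \ref{verify} applies.
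\end{proof}

The same polynomial gives global tracking with an arbitrarily small residual set.

\begin{corollary}
Let Assumption \ref{lin} hold, and let $V$ be given by Lemma \ref{forward} with $\beta<1$. Let $\dot x_d=Ax_d+Bu_d$ with $\|u_d(t)\|_\infty\le1-\beta$, and put $e=x-x_d$. For $\Lambda\ge1$, the control $u=u_{\Lambda V}(e)$ gives $\limsup_{t\to\infty}|e|\le C\Lambda^{-1/2}$ from every initial state, with $C$ independent of $\Lambda$ and of the reference.
\end{corollary}
\begin{proof}
Comparing $u$ with the admissible input $\kappa(e)+u_d$ gives $\frac{d}{dt}V(e)\le-|e|^2+\bar U/\Lambda$. The claim follows because $V\ge|e|^2$ everywhere and $V\le C|e|^2$ on bounded sets.
\end{proof}

\subsection{Approximation of the optimal value function}
The critic above may be far from $V^*$. It has to be joined to $V^*$ without violating (\ref{hji}), and two control Lyapunov functions can in general be united only under additional conditions \cite{ap}. Here the junction is made through a large region where $\kappa$ is linear.

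\begin{lemma}\label{ellipse}
Let Assumption \ref{lin} hold and let $\Omega$ be compact. In Lemma \ref{forward}, $\kappa$ can be chosen to equal a linear map $-Kx$ on an ellipsoid $E=\{x^TPx\le1\}\supset\Omega$, with $(A-BK)^TP+P(A-BK)\prec0$.
\end{lemma}
\begin{proof}
The claim is clear for $x_0$. In the inductive step, apply it to twice the projection of $\Omega$ on the $\xi$-space, so that $\xi^TP\xi\le1/4$ on $\Omega$. This fixes $y$ and $w$. Choose $\mu>0$ with $\mu|y|^2\le1/4$ on $\Omega$. Put $F=\xi^TP\xi+\mu|y|^2$ and take $t_0\ge\max_{\{F\le1\}}w$.

On $\{F\le1\}$ the gain $\theta$ is constant, $\kappa_+$ is linear and $h=0$. There,
\[
\dot F\le-c|\xi|^2+(C\theta^2-2\mu\theta)|D^Ty|^2,
\]
and the last coefficient is negative for small $\delta$. Adding a small multiple of $y^T\Pi y$ to $F$ makes the derivative negative definite. The unit ellipsoid of the resulting form contains $\Omega$ and lies in $\{F\le1\}$.
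\end{proof}

\begin{theorem}\label{main}
For a linear plant, the following are equivalent.
\begin{itemize}
\item[(a)] Assumption \ref{lin} holds.
\item[(b)] The policy of some polynomial critic renders the origin GAS.
\item[(c)] For every compact $\Omega$ and $\varepsilon>0$, there is a certified critic $V$ with
\[
V^*\le J_V\le V\le(1+\varepsilon)V^*\quad\text{on }\Omega.
\]
\end{itemize}
In this case, the least degree of a certified critic, with no accuracy requirement, lies between $2k+2$ and $2\cdot6^k$, where $k$ is the index.
\end{theorem}

The proof uses convex hulls of Lyapunov functions, an idea from \cite{hulin}, and polynomial approximation of derivatives, as in \cite{peet}. Adding a high power of a polynomial to control the behavior at infinity is a standard device of real algebraic geometry.

\begin{proof}
Lemma \ref{verify} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is the necessity of Assumption \ref{lin} recalled above. Assume (a). Call a convex function $F$ \emph{strict at} $x$ if $H(x,p)<0$ for all $p\in\partial F(x)$.

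\textbf{Step 1: three convex pieces.}
Take $E_0$ from Lemma \ref{vstar} and a sublevel set $\Omega_1$ of $V^*$ containing $\Omega\cup E_0$. Apply Lemma \ref{ellipse} to $4\Omega_1$ with $\beta=1$. This gives $\kappa$, $P$, $E$ and a polynomial, denoted by $V_\infty$. Write $f_\kappa=Ax+B\kappa(x)$ and $|x|_P^2=x^TPx$. Define
\begin{align*}
\Phi_0&=(1+\varepsilon)x^TP_0x\ \text{ on }E_0,\\
\Phi_1&=(1+\varepsilon)V^*\ \text{ on }\Omega_1,\\
\Phi_2&=\Lambda|x|_P^2\ \text{ on }\mathbb R^n,
\end{align*}
with value $+\infty$ outside these domains. Choose $\Lambda$ so large that $\Phi_2\ge(1+\varepsilon)x^TP_0x$ and
\begin{equation}\label{phi2}
\ell(x,\kappa)+\nabla\Phi_2^Tf_\kappa<0\quad\text{on }E\setminus\{0\}.
\end{equation}
Then $\Phi_2$ is strict on $E\setminus\{0\}$.

The normal cone to $\Omega_1$ at a boundary point is generated by $\partial V^*$. Hence every subgradient of $\Phi_1$ at $x$ has the form $tp$, with $t\ge1+\varepsilon$ and $p\in\partial V^*(x)$. By (\ref{scale}) and Lemma \ref{vstar}, $\Phi_1$ is strict at every nonzero point of its domain. The same holds for $\Phi_0$ by (\ref{local}).

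\textbf{Step 2: their convex envelope.}
Let $\Phi$ be the largest closed convex function below all three pieces. Its conjugate is the maximum of their conjugates, which are finite. Since $(1+\varepsilon)x^TP_0x\le\Phi\le\Phi_0$, one has $\Phi=\Phi_0$ on $E_0$.

If $|x|_P\ge1/2$, the tangent plane $z\mapsto\Lambda(2x^TPz-|x|_P^2)$ of $\Phi_2$ is nonpositive on $\Omega_1\subset\frac14E$. It therefore lies below all three pieces, and $\Phi(x)=\Phi_2(x)$.

Now let $0<|x|_P\le1/2$ and $p\in\partial\Phi(x)$. Apply the subdifferential formula for a maximum to the conjugate of $\Phi$. It gives a convex combination $x=\sum_j\lambda_jz_j$ in which, for each $j$,
\[
p\in\partial\Phi(z_j)\cap\partial\Phi_{i(j)}(z_j)
\]
for some piece $i(j)$. The function $\Phi$ is affine on each segment $[x,z_j]$ and strictly convex outside $\frac12E$, so $z_j\in\frac12E$. Thus $H(z_j,p)<0$ if $z_j\ne0$, while $H(0,p)\le0$ always. As $H(\cdot,p)$ is convex,
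\[
H(x,p)\le\sum_j\lambda_jH(z_j,p)<0.
\]
So $\Phi$ is strict on $E\setminus\{0\}$.

\textbf{Step 3: smoothing and extension.}
Convolve $\Phi$ with an even smooth probability density of small support, and subtract the value at zero. The resulting convex function $\tilde\Phi$ equals $\Phi_0$ on $\frac12E_0$, and equals $\Phi_2$ plus a constant outside $\frac23E$. For small enough support, Fact (G), compactness and (\ref{local}) give
\[
H[\tilde\Phi]\le-c|x|^2\ \text{on }E,\qquad \tilde\Phi\le(1+2\varepsilon)V^*\ \text{on }\Omega.
\]

By (\ref{phi2}) and a cutoff, there is a smooth $b$ with $b=-\nabla\Phi_2^Tf_\kappa$ on $\frac34E$ and $b>\ell(x,\kappa)$ for all $x\neq0$. Let $G(x)$ be the integral of $b$ along the forward trajectory of $f_\kappa$ from $x$. Then $G=\Phi_2$ on the invariant set $\frac34E$. Every trajectory enters the interior of that set, so $G$ is smooth and $\nabla G^Tf_\kappa=-b$.

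Glue $\tilde\Phi$ on $\frac34E$ to $G$ plus a constant outside $\frac23E$. The result is a smooth $\Psi$ on $\mathbb R^n$ with $H[\Psi]\le-c|x|^2$ on each compact set, and
\begin{equation}\label{psi}
\ell(x,\kappa)+\nabla\Psi^Tf_\kappa<0\quad\text{outside }\tfrac23E.
\end{equation}

\textbf{Step 4: passage to a polynomial.}
Let $N$ be a positive multiple of $V_\infty$ with $N<1/2$ on $E$. Approximate $\Psi$ in $C^2$, on a ball containing $\{N\le2\}$, by a polynomial $q$ with $q(0)=0$ and $\nabla q(0)=0$. On that ball $|q-\Psi|\le\eta|x|^2$ and $|\nabla q-\nabla\Psi|\le\eta|x|$, with $\eta$ as small as desired. Put
\[
V=q+N^M,
\]
where first $\eta$ is chosen small and then the integer $M$ large.

\emph{Case (i): $N\le1/2$.} Here $|\nabla N^M|\le CM2^{-M}|x|$ and $N^M\le C2^{-M}|x|^2$. On $\{|p|\le C|x|\}$, the function $H(x,\cdot)$ has Lipschitz constant $O(|x|)$. Hence $H[V]\le0$, and $V\le(1+3\varepsilon)V^*$ on $\Omega$.

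\emph{Case (ii): $1/2\le N\le2$.} By compactness, (\ref{psi}) holds on this set for $q$. Since $N^M$ decreases along $f_\kappa$, it holds for $V$ as well, whatever $M$ is. So $H[V]<0$.

\emph{Case (iii): $N\ge2$.} As $N\ge c|x|^2$, both $|q|$ and $\ell(x,\kappa)+\nabla q^Tf_\kappa$ are at most $CN^j$ for some $j$. The derivative of $N^M$ along $f_\kappa$ is at most $-cMN^{M-1}$. For large $M$, therefore, $H[V]<0$ and $V$ is radially unbounded.

Thus $V$ is certified, and (c) follows on replacing $\varepsilon$ by $\varepsilon/3$.

\textbf{Step 5: the degree.}
The upper bound is Theorem \ref{exist}, and the lower bound is trivial for $k=0$. For $k\ge1$, choose $\bar x$ with $|e^{At}\bar x|\ge ct^{k-1}$ for $t\ge t_1\ge1$. The forced response is at most $Ct^k$. So every trajectory from $\rho\bar x$ satisfies $|x(t)|\ge c\rho t^{k-1}$ for $t_1\le t\le c'\rho$, with some $c'>0$. Consequently $V^*(\rho\bar x)\ge c\rho^{2k+1}$ for large $\rho$. A certified critic dominates $V^*$ and has even degree.
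\end{proof}

The regressor can therefore be fixed without knowing the drift. The monomials of degree at most $2\cdot6^k$ span a certified critic for every plant of order $n$ and index at most $k$ that satisfies Assumption \ref{lin}. For fixed $k$, their number is polynomial in $n$.

\section{Results on near-optimality over the entire state space}\label{res}
This section examines whether the compact set can be dropped from the bound $J_V\le(1+\varepsilon)V^*$. The critic is no longer required to be certified.

\subsection{Lyapunov stable plants}
\begin{lemma}\label{asym}
Let Assumption \ref{lin} hold with index $k\le1$. Then $V^*$ is $C^1$, and $\nabla V^*=2P_0x+o(|x|)$ at zero. Moreover $\nabla V^*=\nabla\bar V+o(|x|^2)$ at infinity, where $\bar V\ge0$ is convex, even, $C^1$ and positively homogeneous of degree three.
\end{lemma}
\begin{proof}
The first part is an averaging argument of standard type. Write $x=(y,z)$, where $\dot y=Sy+B_cu$ with $S$ skew-symmetric, and the $z$-subsystem is Hurwitz. If $y$ is absent, read $\bar V=0$ below.

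The averages $T^{-1}\int_t^{t+T}e^{-S\tau}B_cu(\tau)\,d\tau$ over admissible controls form a compact convex set. Its support function is the average of $\|B_c^Te^{S\tau}p\|_1$. By almost periodicity, these sets converge as $T\to\infty$, uniformly in $t$, to a symmetric compact convex set $\mathcal D$. Controllability of $(S,B_c)$ puts zero in its interior. Let $\bar Q\succ0$ be the mean of $e^{-S\tau}Q_{yy}e^{S\tau}$, and set
\[
\bar V(x)=\inf\Big\{\int_0^\infty\xi^T\bar Q\xi\,d\tau:\ \dot\xi\in\mathcal D,\ \xi(0)=y\Big\}.
\]
This function is finite, convex, even and positively homogeneous of degree three.

For a trajectory from $\lambda x$, put $\xi_\lambda(\tau)=\lambda^{-1}e^{-S\lambda\tau}y(\lambda\tau)$. These curves are uniformly Lipschitz. Fix $T$ and split $[0,T]$ into short intervals. This gives two facts as $\lambda\to\infty$, uniformly in $|x|\le1$.
\begin{itemize}
\item The set of curves $\xi_\lambda$ converges to the set of solutions of $\dot\xi\in\mathcal D$, $\xi(0)=y$, in the Hausdorff metric of $C[0,T]$.
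\item The cost on $[0,\lambda T]$ is $\lambda^3\big(\int_0^T\xi_\lambda^T\bar Q\xi_\lambda\,d\tau+o(1)\big)$, uniformly in the control. Here one uses $\int|z|^2dt=O(\lambda^2)$ and $\int U\,dt=O(\lambda)$.
\end{itemize}
Letting $T\to\infty$ and using the Arzel\`a--Ascoli theorem gives $\liminf\lambda^{-3}V^*(\lambda x)\ge\bar V(x)$. The two facts also show that a state of large norm $\lambda$ can be steered to norm at most $\lambda/2$ at cost $C\lambda^3$. Iteration gives $V^*\le C(1+|x|^3)$. Now follow a nearly optimal averaged curve until it is small, and use this bound for the remaining cost. This proves $\lambda^{-3}V^*(\lambda x)\to\bar V(x)$.

Next let $F$ be $V^*$ or $\bar V$. It is convex with $0\le F\le C|x|^2$ near zero, so its Lipschitz constant on the ball of radius $2\eta$ is $O(\eta)$. Fix $x$ and $\eta$, and let $e$ be small. A control within $|e|^2$ of optimal brings the state into the ball of radius $\eta$ by a time $T_\eta$ independent of $e$. Use the same control from $x\pm e$ up to that entry time. The trajectories are displaced by at most $C|e|$, because $e^{At}$ is bounded, and the first-order terms of the running cost cancel. Hence
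\[
F(x+e)+F(x-e)-2F(x)\le C(1+T_\eta)|e|^2+C\eta|e|.
\]
Since $\eta$ is arbitrary, the convex function $F$ is differentiable, and hence $C^1$.

Both expansions now follow from Fact (G). It is applied to $\lambda^{-3}V^*(\lambda x)$ as $\lambda\to\infty$ and, by Lemma \ref{vstar}, to $\lambda^{-2}V^*(\lambda x)$ as $\lambda\to0$.
\end{proof}

\begin{theorem}\label{uniform}
Let Assumption \ref{lin} hold with index $k\le1$. For every $\varepsilon>0$, there is a polynomial critic whose policy renders the origin GAS and satisfies $J_V\le(1+\varepsilon)V^*$ on all of $\mathbb R^n$.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$. The constants $C$ below do not depend on it. The function $\bar V+\eta|x|^3$ is the cube of a norm. Every norm is a locally uniform limit of norms $\Theta^{1/(2j)}$ with $\Theta=\sum_i(a_i^Tx)^{2j}$. By Fact (G), $\Theta$ can be chosen so that $Y=\Theta^{3/(2j)}$ satisfies $|\nabla Y-\nabla\bar V|\le4\eta|x|^2$.

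Let $N$ be a positive multiple of $\Theta$, so small that on $\{N\ge1/2\}$
\[
|x|\ge1,\quad \bar U\le\eta|x|^2,\quad |\nabla Y-\nabla V^*|\le5\eta|x|^2 .
\]
There is a polynomial $q$ with $|\nabla q-\nabla V^*|\le\eta|x|$ on $\{N\le2\}$. To obtain it, replace $V^*$ by $x^TP_0x$ near zero through a cutoff, which Lemma \ref{asym} permits. Then mollify and approximate as in Steps 3 and 4 above. Put $V=q+N^M$, with $M$ large.

Let $u=u_V$ and $\sigma=B^T\nabla V^*$, and let $u^*$ be the minimizer in $H[V^*]$. Define
\[
\Delta=U(u)-U(u^*)+\sigma^T(u-u^*).
\]
As $u$ minimizes $U(u)+\nabla V^TBu$, for every $\tau\in(0,1]$
\begin{equation}\label{loss}
\Delta\le(1-\tau)\bar U+C\,|\nabla V^*-\tau\nabla V|\,|u-u^*|.
\end{equation}
Write $\nabla N^M=\mu\nabla Y$, where $\mu=2jMN^M/(3Y)$.

\emph{Case (i): $N\le1/2$.} Here $|\nabla V-\nabla V^*|\le2\eta|x|$, and so $|u-u^*|\le C\eta|x|$. Take $\tau=1$.

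\emph{Case (ii): $1/2\le N\le2$.} Take $\tau=1/(1+\mu)$. Then $\tau\nabla V$ is a convex combination of $\nabla q$ and $\nabla Y$, and lies within $5\eta|x|^2$ of $\nabla V^*$.

\emph{Case (iii): $N\ge2$.} For large $M$, one has $\mu\ge1$ and $|\nabla q|\le\mu\eta|x|^2$. With $\tau=1/\mu$, the vector $\tau\nabla V$ lies within $6\eta|x|^2$ of $\nabla V^*$.

In each case (\ref{loss}) gives $\Delta\le C\eta\,x^TQx$. Since $H[V^*]\le0$, the closed loop satisfies $\dot V^*\le-(1-C\eta)\ell$. This proves GAS and $J_V\le V^*/(1-C\eta)$.
\end{proof}

\subsection{Single-axis attitude model}
Theorem \ref{uniform} fails for the simplest plant of index two,
\begin{equation}\label{di}
\dot x_1=x_2,\qquad \dot x_2=u,\qquad |u|\le1.
\end{equation}
At large scale, a polynomial is dominated by a part that is even or odd in the velocity. An efficient braking law is neither.

\begin{theorem}\label{gap}
Consider (\ref{di}) with any $Q\succ0$ and $R>0$.
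\begin{itemize}
\item[(a)] For each $d$ there is a radius $\rho_d$ such that every polynomial critic of degree at most $d$ has $J_V(x)\ge29\,V^*(x)$ at some $x$ with $0<|x|\le\rho_d$.
\item[(b)] Every certified critic has $\sup_{x\ne0}J_V(x)/V^*(x)=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $u_V=-\tanh p$, where $p=\partial_2V/(2R)$. Let $D_\lambda z=(\lambda^2z_1,\lambda z_2)$, and decompose
\[
p(D_\lambda z)=\sum_{i=0}^{2d}\lambda^ip^{(i)}(z).
\]
Each part satisfies $p^{(i)}(z_1,-z_2)=(-1)^ip^{(i)}(z)$.

Suppose that (a) fails, and put $L=(2d+1)^2$. For each $j$ there is then a $p_j$ whose cost is below $29V^*$ on $0<|x|\le j^{4L+1}$. Clearly $p_j\ne0$. For two nonzero parts of $p_j$, the ratio of the coefficient norms of $\lambda^ip_j^{(i)}$ and $\lambda^{i'}p_j^{(i')}$ lies in $(1/j,j)$ for at most one $\lambda\in\{j^2,j^4,\dots,j^{2L}\}$. There are fewer than $L$ pairs. So for some $\lambda_j$ in this set, one part exceeds all others by a factor $j$. Along a subsequence,
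\[
p_j\circ D_{\lambda_j}=M_j(\pi+o(1)),\qquad M_j\to M\in[0,\infty],
\]
locally uniformly, where $\pi\ne0$ is a polynomial homogeneous under $D_\lambda$.

Fix $z(0)\ne0$ and rescale the trajectories from $D_{\lambda_j}z(0)$ as $D_{\lambda_j}^{-1}x(\lambda_jt)$. A subsequence converges locally uniformly to a solution $z$ of (\ref{di}). If $M<\infty$, its control is $-\tanh(M\pi(z))$. If $M=\infty$, its control is $-\mathrm{sign}\,\pi(z)$ wherever $\pi(z)\ne0$.

Let $F(z)$ be $\int z_1^2\,dt$ along the time-optimal trajectory from $z$ to the origin. The function $F$ is continuous and even, and $F(-\frac12,1)=\int_0^1t^4/4\,dt=1/20$. After division of the cost by $\lambda_j^5$, only the term $Q_{11}z_1^2$ survives on bounded time intervals. Therefore
\begin{equation}\label{limit}
\int_0^\infty z_1^2\,dt\le29\,F(z(0)).
\end{equation}

\textbf{Case (i): $\pi$ is odd in $z_2$.}
If $M<\infty$, the limit system is locally Lipschitz and has the equilibrium $(1,0)$.

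If $M=\infty$, then for small $\eta$ the polynomial $\pi$ has constant and opposite signs on the two sectors $0<\pm z_2<\eta\sqrt{z_1}$. If the control there is $-\mathrm{sign}\,z_2$, the solution from $(1,0)$ stays at that point. If it is $\mathrm{sign}\,z_2$, start from $(1,1)$. Then $z_2$ cannot reach zero, since just before doing so it would lie in the upper sector, where it increases.

In every subcase $z_1\ge1$ for all time, which contradicts (\ref{limit}).

\textbf{Case (ii): $\pi$ is even in $z_2$.}
Fix $0<\alpha<1/2$, and use the coordinates $\chi=z_1/z_2^2$ and $v=\log|z_2|$. While $|\chi|\le\alpha$,
\begin{equation}\label{sector}
\dot\chi=\frac{1-2\chi u}{z_2},\qquad \frac{dv}{d\chi}=\frac{u}{1-2\chi u}.
\end{equation}
Here $1-2\chi u\ge1-2\alpha>0$. So the solution from $(-\alpha,1)$ moves monotonically from $\chi=-\alpha$ to $\chi=\alpha$ in finite time. The solution from $(\alpha,-1)$ moves from $\alpha$ to $-\alpha$. Denote their graphs by $v^+(\chi)$ and $v^-(\chi)$, so that $v^+(-\alpha)=v^-(\alpha)=0$.

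By evenness, both graphs solve the same scalar equation (\ref{sector}). For $M<\infty$, its right side is smooth. For $M=\infty$, one has $u=-\mathrm{sign}\,\pi(\chi,1)$ apart from finitely many $\chi$, so the right side does not depend on $v$. In either situation distinct solutions do not cross. Hence $v^+(\alpha)\ge0$ or $v^-(-\alpha)\ge0$.

One of the two trajectories thus reaches a point $\pm D_\mu(\alpha,1)$ with $\mu\ge1$. A time $t$ later, $\pm z_1\ge\alpha+t-t^2/2$, whatever the control. By (\ref{limit}),
\[
\int_0^\infty(\alpha+t-t^2/2)_+^2\,dt\le29\,F(-\alpha,1).
\]
As $\alpha\uparrow1/2$, the right side tends to $1.45$. The left side tends to
\[
\int_{-1}^{\sqrt2}(1-t^2/2)^2\,dt=\frac{43}{60}+\frac{8\sqrt2}{15}>1.47 .
\]
This contradiction proves (a).

For (b), let $V_0$ be the part of $V$ of highest degree under $D_\lambda$. Since $V\ge0$, also $V_0\ge0$, so $V_0$ is even in $z_2$. Since $V$ decreases in closed loop, $V_0$ is nonincreasing along every limit of rescaled trajectories. It cannot be a multiple of a power of $z_1$, because $z_1$ initially increases from $(1,1)$.

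Hence $\pi=\partial_2V_0/(2R)$ is nonzero. It is the highest part of $p$, and it is odd in $z_2$. If $J_V/V^*$ were bounded, (\ref{limit}) would hold with some finite constant in place of $29$. Case (i) excludes this.
\end{proof}

By part (a), the degree in Theorem \ref{main}(c) must in general grow with $\Omega$, even if the weights are tuned to $\Omega$ and a cost of $28V^*$ is accepted.

\section{Conclusion}\label{concl}
Polynomial critics with the hyperbolic tangent policy globally stabilize every linear plant that bounded inputs can globally stabilize, as well as the feedforward plants of Assumption \ref{ff}. The critic serves as its own Lyapunov function and cost bound. For linear plants and undiscounted cost, this global guarantee is compatible with any accuracy on any compact set. Accuracy on the entire state space is attainable for stabilizable, Lyapunov stable plants, and is unattainable for the double integrator.

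Three questions remain open here: the true growth of the least degree for linear plants, between $2k+2$ and $2\cdot6^k$; uniform near-optimality for other plants of index at least two; and the design of an update law that finds these weights online.

\end{document}
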